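\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\pE}{\widetilde{\mathbb E}}

\begin{document}
\title{Optimal Inapproximability of the Price of Anarchy of Innovation Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inapproximability of the Price of Anarchy of Innovation Diffusion}
\institute{}
\maketitle

\begin{abstract}
In the standard game of innovation diffusion, two neighbors each earn $\alpha$ if both adopt the innovation, $\beta$ if both keep the status quo, and $\gamma$ if they disagree, where $\alpha\ge\beta>\gamma\ge0$. Chen and Wu proved that the pure Price of Anarchy (PoA) of every network lies between $\alpha/\beta$ and $p=\alpha(\alpha+\beta-2\gamma)/(\alpha\beta-\gamma^2)$. These bounds ignore the network, so one may hope to sharpen them by looking at it.

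We show that this cannot be done efficiently unless $\mathrm P=\mathrm{NP}$. For all fixed rational payoffs, it is NP-hard to distinguish networks that have only the two consensus equilibria, and hence PoA exactly $\alpha/\beta$, from networks with PoA exactly $p$. For all fixed real payoffs, the same holds with PoA at least $p-\varepsilon$ in the second case, witnessed by a strict equilibrium. When $\alpha>\beta$, both results hold on networks of bounded degree. For rational payoffs with $\alpha>\beta$ we also give an unconditional bound: on some networks with only the consensus equilibria, every sum-of-squares proof that the PoA is below $p$ needs linear degree.
\end{abstract}

\section{Introduction}
The value of a new technology to a person depends on how many of her friends use it. Granovetter~\cite{gran} modeled such decisions by thresholds. Ellison~\cite{ellison} and Morris~\cite{morris} derived the thresholds from a coordination game between an innovation $A$ and a status quo $B$, played on the edges of a network. They asked when the innovation spreads and when the two behaviors can coexist.

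Chen and Wu~\cite{cw} studied the welfare of this game. Every network has two \emph{consensus} Nash equilibria (NEs): the \emph{A Nash}, which is optimal, and the \emph{B Nash}, which loses a factor $\alpha/\beta$. An NE in which the behaviors coexist can be worse than both. Chen and Wu bounded the loss, showing that every network $G$ satisfies
\begin{equation}\label{eq:cw}
 \frac{\alpha}{\beta}\ \le\ \PoA(G)\ \le\ p:=\frac{\alpha(\alpha+\beta-2\gamma)}{\alpha\beta-\gamma^2},
\end{equation}
and that $p$ is the best constant. Their extremal networks are very special, which leaves room for bounds that depend on $G$. Kleer and Sch\"afer~\cite{ks} obtained such topological bounds for the related clustering games, for instance in terms of the maximum subgraph density.

Another line of work concerns complexity. When $\alpha=\beta$, an NE other than a consensus is a \emph{satisfactory}, or \emph{internal}, partition. Bazgan, Tuza and Vanderpooten~\cite{btv} proved that deciding whether one exists is NP-complete. In the same case, an NE attaining $p$ is a \emph{neighborhood balanced coloring}, whose existence is also NP-complete~\cite{asaeedi} (see~\cite{almeida} for more colors). These are the results closest to ours. They say that for $\alpha=\beta$ each end of~\eqref{eq:cw} is hard to recognize, but not that the two ends are hard to tell apart. When players may have different thresholds, it is also hard to find the best NE~\cite{deligkas} or to approximate the smallest nonempty stable set of adopters~\cite{qiu}. We know of no earlier constant-factor inapproximability result for $\PoA(G)$.

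This paper answers the following questions.
\begin{itemize}
\item Given a network, how far can the interval~\eqref{eq:cw} be narrowed in polynomial time?
\item If a network has no NE worse than the B Nash, is there a low-degree proof that its PoA is at least slightly below $p$?
\end{itemize}
In the worst case the interval cannot be narrowed at all, unless $\mathrm P=\mathrm{NP}$. For any fixed rational payoffs $\alpha\ge\beta>\gamma\ge0$, we build networks in which \emph{every} NE other than a consensus attains $p$ exactly and encodes a solution of an NP-complete problem (Theorem~\ref{thm:main}). At the cost of an arbitrarily small $\varepsilon$, the hardness extends to real payoffs and to equilibria that withstand any fixed number of simultaneous deviations (Theorem~\ref{thm:robust}). The second question also has a negative answer for rational payoffs, with no complexity assumption (Theorem~\ref{thm:sos}). All these networks have bounded degree when $\alpha>\beta$. When $\alpha=\beta$, we obtain hardness at bounded degree only after relaxing the lower end from $1$ to $1+\varepsilon$.

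The construction uses two known ideas. One is that a superior innovation spreads along a line~\cite{ellison,morris}. The other is that players with identical neighborhoods can disagree only if their neighbors satisfy a linear equation, which suitable part sizes can obstruct. This idea appears in constructions of graphs without internal partitions by Ban and Linial~\cite{bl} and by Shapko et al.~\cite{shapko}. Our new ingredient is a chain along which \emph{exact indifference} spreads, checking one constraint at each step. The last theorem combines this chain with Grigoriev's lower bound for parity equations~\cite{grig}. For sum-of-squares lower bounds on equilibria of two-player games, see Kothari and Mehta~\cite{km}.

\section{Game Setting}
A \emph{network} is a finite simple graph $G=(V,E)$ without isolated nodes. Player $v\in V$ chooses $A$, written $s_v=1$, or $B$, written $s_v=0$. An edge pays each endpoint $\alpha$ if both play $A$, $\beta$ if both play $B$, and $\gamma$ otherwise. In the last case it is a \emph{$C$-edge}. The utility $u_v$ is the total payoff of $v$, and $\SW=\sum_vu_v$. The optimal welfare is $2\alpha|E|$. The \emph{ratio} of a profile is $2\alpha|E|/\SW$, and $\PoA(G)$ is the largest ratio of an NE. As in~\cite{cw}, all equilibria are pure.

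The payoffs $\alpha\ge\beta>\gamma\ge0$ are fixed throughout, and constants may depend on them. (If $\gamma=\beta$, every network has PoA $\alpha/\beta$.) Put
\[
 \lambda=\alpha+\beta-2\gamma,\qquad \theta=\frac{\beta-\gamma}{\lambda},\qquad \mu=\frac{\alpha\beta-\gamma^2}{\lambda}.
\]
Then $p=\alpha/\mu$. The \emph{threshold} $\theta$ lies in $(0,\frac12]$, and equals $\frac12$ exactly when $\alpha=\beta$. If $\theta$ is rational, $D$ denotes its denominator.

It is convenient to allow positive node weights $w_v$ in intermediate steps. A network has unit weights unless it is called \emph{weighted}.

\begin{definition}
In a given profile, the \emph{excess} of a set $S$ of nodes is
\[
 x(S)=\sum_{v\in S}w_v(s_v-\theta).
\]
The \emph{pressure} $f_v$ on a node $v$ is the excess of its neighborhood. The profile is \emph{balanced} if all pressures are zero. A set is \emph{split} if it contains players of both strategies, and \emph{unanimous} otherwise.
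\end{definition}
Note that a nonempty set of excess zero is split. The next lemma restates the bound of~\cite{cw} as an identity.

\begin{lemma}\label{lem:id}
A profile of a network is an NE if and only if
\begin{equation}\label{eq:ne}
 g_v:=(s_v-\theta)f_v\ge0\qquad\text{for all }v\in V.
\end{equation}
Moreover, every profile satisfies
\begin{equation}\label{eq:sw}
 \SW=2\mu|E|+\lambda\sum_{v\in V}g_v .
\end{equation}
Hence an NE has ratio at most $p$, with equality if and only if it is balanced.
\end{lemma}
\begin{proof}
Checking the three types of edges shows that an edge $vv'$ pays each endpoint $\mu+\lambda(s_v-\theta)(s_{v'}-\theta)$. Therefore $u_v=\mu\deg(v)+\lambda(s_v-\theta)f_v$, where $f_v$ does not depend on $s_v$. All the claims follow. \qed
\end{proof}
For weighted networks we take~\eqref{eq:ne} as the definition of an NE. In words, positive pressure forces $A$ and negative pressure forces $B$.

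\section{Hardness of Improving the PoA Bound}\label{sec:main}
We first write an NP-complete problem in terms of excesses. We then build a network whose equilibria check the resulting equations. The lemmas of this section hold for irrational $\theta$ as well, which we use in Section~\ref{sec:robust}.

\begin{definition}
An \emph{exactly-one system} consists of Boolean variables and clauses. A clause is a set of two or three variables, and each variable lies in one, two or three clauses. A solution sets exactly one variable of every clause to $1$.

A \emph{balance system} consists of a set $U$ of weighted Boolean variables and sets $T_1,\dots,T_m$ with union $U$. A solution is an assignment with $x(T_j)=0$ for all $j$.
\end{definition}
Exact Cover by 3-Sets is NP-complete even when every element lies in exactly three sets~\cite{gonzalez}. Taking the sets as variables and the elements as clauses shows that solvability of exactly-one systems is NP-complete.

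\begin{lemma}\label{lem:encode}
An exactly-one system $\Phi$ can be transformed in polynomial time into a balance system of size $O(|\Phi|)$ with the following properties.
\begin{enumerate}
\item[(a)] It is solvable if and only if $\Phi$ is.
\item[(b)] The sets $T_j$ have bounded size, and each variable lies in a bounded number of them. The weights come from a fixed finite set, and all equal $1$ if $\theta$ is rational.
\item[(c)] $U$ contains the variables of $\Phi$. The other variables can be fixed so that each $x(T_j)$ becomes either $0$ or $\sum_{v\in X}s_v-1$ for a clause $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variables of $\Phi$ get weight $1$. For rational $\theta$ we can \emph{tie} two variables $v,v'$ of weight $1$ as follows. Add a set $Z$ of $D-1$ new variables of weight $1$, and the two sets $Z\cup\{v\}$ and $Z\cup\{v'\}$. If both have excess zero, then $s_v=s_{v'}$. Conversely, if $s_v=s_{v'}$, both excesses vanish when exactly $\theta D-s_v$ variables of $Z$ are set to $1$.

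Suppose $\theta<\frac12$. Fix an integer $R$ with $\theta R>3$ and $(1-2\theta)R>2$, divisible by $D$ if $\theta$ is rational. For each clause $X$, add a variable $a_X$ of weight $\theta R-1$, a variable $b_X$ of weight $(1-\theta)R-|X|+1$, and the set $X\cup\{a_X,b_X\}$. This set has weight $R$, so its excess is zero exactly when its variables of value $1$ have total weight $\theta R$. That forces $b_X=0$, since $b_X$ weighs more than $\theta R$. It then forces $a_X=1$, since $|X|<\theta R$. With these values the excess is $\sum_{v\in X}s_v-1$. If $\theta$ is rational, the weights are integers, and we replace each variable of weight $w$ by $w$ variables of weight $1$ tied in a chain.

Suppose $\theta=\frac12$. Use each clause of size two as a set. For each clause $X$ of size three, add a variable $a_X$ of weight $1$ and use the set $X\cup\{a_X\}$. Tie all the $a_X$ in a chain. Complementing all variables preserves solutions, so we may assume that every $a_X$ is $1$. The set of each clause $X$ then has excess $\sum_{v\in X}s_v-1$. \qed
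\end{proof}

The network is assembled from \emph{cells}. For rational $\theta$, a cell consists of $D$ nonadjacent nodes of weight $1$. For irrational $\theta$, it consists of two nonadjacent nodes of weights $\theta$ and $1-\theta$. Let $c$ be the weight of a cell, and let $Y$ be the finite set of values that its excess can take. Then $0\in Y\subseteq[-\theta c,(1-\theta)c]$. Let $\eta$ be the least positive value of $|y+y'|$ with $y,y'\in Y$. Let $\omega$ be a constant upper bound on the weights of the sets $T_j$.

Fix integer constants $L,K\ge2$ such that
\begin{equation}\label{eq:par}
 L\eta>c,\qquad K\eta>(L+1)c,\qquad \theta cK>\omega,
\end{equation}
and, if $\theta<\frac12$, also $(1-2\theta)K>L+1$. Given an integer $\ell\ge1$, let $h_j$ be the distance from $j$ to the nearest multiple of $2\ell$, and put $k_j=K+Lh_j$. Thus $k_j-k_{j-1}=\pm L$. Define integers $n_j>K$ as follows.
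\begin{itemize}
\item If $\theta<\frac12$, we always take $\ell=1$. We put $n_j=N$ for a constant $N$ with $\min(\theta,1-2\theta)N>K+L$.
\item If $\theta=\frac12$, we leave $\ell$ free. We put $n_j=(1+h_j)N$, where $N=K+L\ell+1$.
\end{itemize}

\begin{definition}
The weighted network $H$ consists of the variables $U$ and the following disjoint sets:
\begin{itemize}
\item \emph{connectors} $Q_0,\dots,Q_m$, where $Q_j$ has $k_j$ cells, with all edges between different cells of $Q_j$;
\item \emph{hubs} $I_1,\dots,I_m$, where $I_j$ has $n_j$ cells and no internal edges;
\item \emph{checkers} $C_1,\dots,C_m$, each a single cell.
\end{itemize}
Every node of $I_j$ is joined to every node of $Q_{j-1}\cup Q_j\cup C_j$. Every node of $C_j$ is joined to every variable in $T_j$. We write $I_0=I_{m+1}=\emptyset$.
\end{definition}
So $H$ is a chain $Q_0,I_1,Q_1,\dots,I_m,Q_m$, with the $j$th equation attached to the $j$th hub through its checker. It is connected. If $\ell$ is constant, it has bounded degree and $O(m)$ nodes. If $\ell=m$, it has $O(m^3)$ nodes.

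\begin{lemma}\label{lem:yes}
If the balance system is solvable, then $H$ has a balanced profile.
\end{lemma}
\begin{proof}
Let $U$ play a solution, and give every cell excess zero. Each neighborhood is a disjoint union of cells and at most one set $T_j$, so it has excess zero. \qed
\end{proof}

For the converse, we begin with the connectors. Their internal edges make the excess of $Q_j$ a multiple $k_jy$ with $y\in Y$.

\begin{lemma}\label{lem:conn}
In an NE of $H$, all cells of $Q_j$ have the same excess $y_j$. If $y_j=0$, then $x(I_j)+x(I_{j+1})=0$.
\end{lemma}
\begin{proof}
Put $F=x(I_j)+x(I_{j+1})+x(Q_j)$. The nodes of a cell $P\subseteq Q_j$ have pressure $F-x(P)$. Suppose two cells of $Q_j$ satisfy $x(P)<x(P')$. Then some node of $P$ plays $B$ and some node of $P'$ plays $A$. By~\eqref{eq:ne}, $x(P')\le F\le x(P)$, a contradiction.

If $y_j=0$, each cell is split, so its nodes have pressure zero. Hence $F=0$, and also $x(Q_j)=0$. \qed
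\end{proof}

The next lemma is the main step. It shows that one disagreement inside one hub makes every player in the network indifferent.

\begin{lemma}\label{lem:split}
If some hub is split in an NE of $H$, then the NE is balanced and its restriction to $U$ solves the balance system.
\end{lemma}
\begin{proof}
Let $I_j$ be split. Its nodes have a common pressure, which must be zero:
\[
 0=k_{j-1}y_{j-1}+k_jy_j+x(C_j)=k_{j-1}(y_{j-1}+y_j)\pm Ly_j+x(C_j).
\]
The last two terms add up to at most $(L+1)c$ in absolute value. The first term, if nonzero, has absolute value at least $K\eta>(L+1)c$. So $y_{j-1}+y_j=0$. Next, $y_j\ne0$ would give $|Ly_j|\ge L\eta>c\ge|x(C_j)|$. Therefore
\begin{equation}\label{eq:z1}
 y_{j-1}=y_j=x(C_j)=0 .
\end{equation}
In particular $C_j$ is split, so its pressure $x(I_j)+x(T_j)$ is zero. Together with Lemma~\ref{lem:conn} this gives
\begin{equation}\label{eq:z2}
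 x(I_{j-1})=x(I_{j+1})=-x(I_j)=x(T_j).
\end{equation}
Now $|x(T_j)|\le\omega$, whereas the excess of a unanimous hub has absolute value at least $\theta cK>\omega$. So the hubs next to $I_j$ are split as well. By induction all hubs are split, and \eqref{eq:z1} and \eqref{eq:z2} hold for $j=1,\dots,m$.

Since $x(I_0)=0$, equation~\eqref{eq:z2} gives $x(I_j)=x(T_j)=0$ for all $j$ in turn. Every neighborhood is a disjoint union of connector cells, hubs, checkers and sets $T_j$. All of these have excess zero, so the profile is balanced. \qed
\end{proof}

\begin{lemma}\label{lem:unan}
Consider an NE of $H$ in which every hub is unanimous.
\begin{enumerate}
\item[(a)] If $\theta<\frac12$, or if $\theta=\frac12$ and $\ell=m$, the NE is a consensus.
\item[(b)] If $\theta=\frac12$, then for any $\ell$ the fraction of $C$-edges is at most $1/(2\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a set \emph{copies} a unanimous set if all its nodes play that set's strategy. Each checker copies its hub, because $|x(I_j)|>\omega\ge|x(T_j)|$. The variables are adjacent only to checkers. For (a) it therefore suffices to show that all hubs and connectors play the same strategy.

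\smallskip\noindent\textbf{Case $\theta<\frac12$.}
If all hubs play $B$, every connector node has pressure at most $c(K+L-\theta N)<0$, and we are done. Otherwise some hub plays $A$. Each node of an adjacent connector then has pressure at least
\[
 c\big[(1-\theta)N-\theta N-\theta(K+L)\big]>0,
\]
so that connector plays $A$. In turn, if a connector plays $A$, each node of an adjacent hub has pressure at least
\[
 c\big[(1-\theta)K-\theta(K+L)-\theta\big]>0 .
\]
Hence the whole chain plays $A$.

\smallskip\noindent\textbf{Case $\theta=\frac12$.}
Here a cell has excess in $\{-1,0,1\}$. Consecutive hubs differ in size by $N$ cells, every hub has at least $N$ cells, and every connector has fewer than $N$. So each connector copies its larger hub, or its only hub in the case of $Q_0$ and $Q_m$. In particular the connectors are unanimous. Consecutive connectors differ by $L\ge2$ cells and a checker is a single cell, so each hub copies its larger connector.

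Let $1\le j<m$. If $h_j>h_{j+1}$, then $Q_j$ copies $I_j$ and $I_{j+1}$ copies $Q_j$. If $h_{j-1}<h_j<h_{j+1}$, then $Q_j$ copies $I_{j+1}$ and $I_j$ copies $Q_j$. In the only remaining case $j$ is a multiple of $2\ell$, and $Q_j$ copies $I_{j+1}$. For $\ell=m$ that case does not occur, which proves (a).

For general $\ell$, a $C$-edge either joins $I_j$ to $Q_j$ with $j$ a positive multiple of $2\ell$, or joins a checker to a variable. There are at most $\frac{m}{2\ell}\cdot4NK$ edges of the first kind. There are at most $8m$ of the second, since $|T_j|\le4$. The hubs and connectors are joined by at least $8mNK$ edges in total. As $NK\ge4\ell$, the fraction of $C$-edges is at most $\frac1{4\ell}+\frac1{NK}\le\frac1{2\ell}$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix payoffs $\alpha\ge\beta>\gamma\ge0$ with $\theta$ rational. Given a connected network $G$, it is NP-hard to distinguish between the following cases:
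\begin{enumerate}
\item[(i)] the only NEs are the A Nash and the B Nash, so that $\PoA(G)=\alpha/\beta$;
\item[(ii)] $\PoA(G)=\dfrac{\alpha(\alpha+\beta-2\gamma)}{\alpha\beta-\gamma^2}$.
\end{enumerate}
If $\alpha>\beta$, this holds with the degree bounded by a constant depending only on $\theta$. If $\alpha=\beta$, then for every $\varepsilon>0$ it is NP-hard to distinguish $\PoA(G)\le1+\varepsilon$ from (ii) with the degree bounded by a constant depending only on $\varepsilon$.
\end{theorem}
\begin{proof}
Given an exactly-one system $\Phi$, apply Lemma~\ref{lem:encode} and let $G=H$, with $\ell=m$ if $\theta=\frac12$. All weights are $1$. If $\Phi$ is solvable, Lemmas~\ref{lem:yes} and~\ref{lem:id} give (ii). If not, then no NE has a split hub by Lemma~\ref{lem:split}, and Lemma~\ref{lem:unan}(a) gives (i). For $\alpha>\beta$ we have $\ell=1$, so the degree is bounded.

For the last claim take $\ell=\lceil1/\varepsilon\rceil$ instead. The solvable case is unchanged. In the unsolvable case, Lemma~\ref{lem:unan}(b) applies to every NE. All edges other than $C$-edges pay $\alpha$, so $\PoA(G)\le(1-\frac1{2\ell})^{-1}\le1+\varepsilon$. \qed
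\end{proof}

The theorem limits every efficiently computable topological bound, whether it uses degrees, densities, eigenvalues or anything else.

\begin{corollary}
Fix rational payoffs and assume $\mathrm P\ne\mathrm{NP}$. Let $\mathcal B$ be a rational-valued function, computable in polynomial time, with $\PoA(G)\le\mathcal B(G)$ for all $G$. Then $\mathcal B(G)\ge p$ for infinitely many networks whose only NEs are the A Nash and the B Nash.
\end{corollary}
\begin{proof}
Otherwise the test $\mathcal B(G)\ge p$ would separate (i) from (ii) on all sufficiently large networks. \qed
\end{proof}

We illustrate the theorem with the two payoff triples used as examples in~\cite{cw}. For $(\alpha,\beta,\gamma)=(1,1,0)$, it is NP-hard to distinguish a network in which every NE is optimal from one in which some NE loses half of the welfare. For $(3,2,1)$ we have $\theta=\frac13$, $c=3$ and $\eta=1$. We may take $R=\omega=12$, $L=4$, $K=16$ and $N=61$. It is then NP-hard to distinguish PoA $\frac32$ from PoA $\frac95$ on networks of maximum degree at most $3(2N+K+L-1)=423$.

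\section{Strict Equilibria and Irrational Thresholds}\label{sec:robust}
Theorem~\ref{thm:main} needs $\theta$ to be rational, and its bad equilibria leave every player indifferent. By Lemma~\ref{lem:id}, both features are unavoidable if the ratio is to equal $p$. Indeed, balance requires each $\theta\deg(v)$ to be an integer, so for irrational $\theta$ no network attains $p$. We now remove both features at the cost of an arbitrarily small loss.

\begin{definition}
An NE of a network is \emph{$r$-robust} if $|f_v|>r$ for all $v$.
\end{definition}
Such an NE is strict. If at most $r$ players switch together, no pressure changes sign. The utility of each switching player $v$ then falls from above $\mu\deg(v)$ to below it.

\begin{theorem}\label{thm:robust}
Fix real payoffs $\alpha\ge\beta>\gamma\ge0$, a number $\varepsilon>0$ and an integer $r\ge1$. Given a connected network, it is NP-hard to distinguish between the following cases:
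\begin{enumerate}
\item[(i)] the only NEs are the A Nash and the B Nash;
\item[(ii)] some $r$-robust NE has ratio at least $p-\varepsilon$.
\end{enumerate}
If $\alpha>\beta$, this holds with the degree bounded in terms of the payoffs, $\varepsilon$ and $r$.
\end{theorem}

To prove it, we replace each weighted node by many players, and give them a few followers who make them slightly prefer their current strategy.

Let $H$ be a weighted network with maximum degree $\Delta$ and minimum weight $w_0$. Let $\zeta>0$ be a lower bound on all nonzero values of $|f_v|$, over all nodes and profiles of $H$. Given $\delta>0$, choose the least integer $t$, and then the least integer $M$, such that
\[
 \theta t>\Delta+r,\quad M\zeta>\Delta+t+1,\quad \theta Mw_0>r,\quad \delta Mw_0\ge\Delta+2t+2 .
\]
Form an unweighted network $H^*$ as follows.
\begin{itemize}
\item Replace each node $v$ by an independent set $V_v$ of $\lceil Mw_v\rceil$ nodes, and each edge by a complete bipartite graph.
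\item For each $v$, add $t_v\in\{t,t+1\}$ \emph{followers}, adjacent exactly to the nodes of $V_v$. Take the smallest $t_v$ for which $\theta$ times the common degree of the nodes of $V_v$ is not an integer. One of the two choices works, since $0<\theta<1$.
\end{itemize}
The \emph{lift} of a profile of $H$ gives the strategy of $v$ to $V_v$ and to its followers.

\begin{lemma}\label{lem:lift}
The NEs of $H^*$ are exactly the lifts of the NEs of $H$, and all of them are $r$-robust. The lift of a balanced profile has ratio at least $\alpha/(\mu+\lambda\delta)$.
\end{lemma}
\begin{proof}
The nodes of $V_v$ have a common pressure, which is never zero by the choice of $t_v$. So in an NE each $V_v$ is unanimous, and its followers copy it. Thus every NE is a lift.

In a lift, a follower of $V_v$ has pressure $|V_v|(s_v-\theta)$. This has the sign of $s_v-\theta$ and absolute value at least $\theta Mw_0>r$. A node of $V_v$ has pressure
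\begin{equation}\label{eq:lift}
 Mf_v+t_v(s_v-\theta)+e_v,\qquad |e_v|\le\Delta,
\end{equation}
where $f_v$ is the pressure in $H$ and $e_v$ comes from rounding. If $v$ satisfies~\eqref{eq:ne} in $H$, then~\eqref{eq:lift} has the sign of $s_v-\theta$ and absolute value at least $\theta t-\Delta>r$. If $v$ violates~\eqref{eq:ne}, then $|Mf_v|\ge M\zeta>\Delta+t+1$. So~\eqref{eq:lift} has the sign of $f_v$, and the nodes of $V_v$ violate~\eqref{eq:ne} too. This proves the first sentence.

Now lift a balanced profile, and let $n'=\sum_v|V_v|$. The absolute values of the pressures add up to at most $(\Delta+t+1)n'$ on the sets $V_v$, and to at most $(t+1)n'$ on the followers. Also $2|E(H^*)|\ge Mw_0n'$. By~\eqref{eq:sw} and the choice of $M$, we get $\SW\le2|E(H^*)|(\mu+\lambda\delta)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:robust}]
Given an exactly-one system $\Phi$, build $H$ as in Section~\ref{sec:main}, with $\ell=m$ if $\theta=\frac12$. Choose a rational $\delta>0$ with $\alpha/(\mu+\lambda\delta)\ge p-\varepsilon$, and output $H^*$. If $\Phi$ is solvable, Lemmas~\ref{lem:yes} and~\ref{lem:lift} give (ii). Otherwise Lemmas~\ref{lem:split}, \ref{lem:unan}(a) and~\ref{lem:lift} give (i).

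If $\theta<\frac12$, then $H$ has bounded degree and its weights come from a fixed finite set. We may therefore use constant bounds for $\Delta$, $w_0$ and $\zeta$. Then $t$ and $M$ are constants, and $H^*$ has bounded degree. The reduction needs only finitely many fixed integers, so it does no arithmetic with irrational numbers. If $\theta=\frac12$, we have $w_0=1$ and may take $\zeta=\frac12$, so $t$ and $M$ are polynomial in $m$. \qed
\end{proof}

This determines the approximability of the PoA. Say that an algorithm has \emph{factor} $\rho$ if its output always lies between $\PoA(G)$ and $\rho\cdot\PoA(G)$.

\begin{corollary}\label{cor:factor}
For fixed real payoffs $\alpha\ge\beta>\gamma\ge0$, the constant output $p$ has factor
\[
 \rho^*=1+\frac{(\beta-\gamma)^2}{\alpha\beta-\gamma^2}.
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a constant factor $\rho<\rho^*$.
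\end{corollary}
\begin{proof}
Since $\rho^*=p\beta/\alpha$, the first claim is~\eqref{eq:cw}. If $\rho<\rho^*$, then $\rho\alpha/\beta<p-\varepsilon$ for some $\varepsilon>0$. An algorithm with factor $\rho$ would then separate the two cases of Theorem~\ref{thm:robust}. \qed
\end{proof}

\section{Lower Bound for Sum-of-Squares Proofs}
Identity~\eqref{eq:sw} proves the bound $p$ by adding up the Nash inequalities $g_v\ge0$. For a particular network, one could try to do better by multiplying these inequalities by each other and by squares.

\begin{definition}
A \emph{sum-of-squares proof of degree $d$} that all NEs of $G$ satisfy $\SW\ge\tau$ is an identity
\begin{equation}\label{eq:sos}
 \SW-\tau=\sum_j q_j^2\prod_{v\in S_j}g_v
\end{equation}
valid on $\{0,1\}^V$. Here the $q_j$ are real polynomials, the sets $S_j\subseteq V$ may be empty, and $2\deg q_j+2|S_j|\le d$.
\end{definition}
Such a proof improves on $p$ exactly when $\tau>2\mu|E|$. For $\tau=2\mu|E|$, degree $2$ suffices by~\eqref{eq:sw}.

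\begin{theorem}\label{thm:sos}
Fix payoffs $\alpha\ge\beta>\gamma\ge0$ with $\theta$ rational. For infinitely many $n$ there is a connected $n$-node network, whose only NEs are the A Nash and the B Nash, on which every sum-of-squares proof with $\tau>2\mu|E|$ has degree $\Omega(n)$ if $\alpha>\beta$, and $\Omega(n^{1/3})$ if $\alpha=\beta$. If $\alpha>\beta$, these networks have bounded maximum degree.
\end{theorem}

We use cubic expanders~\cite{hlw}. There are a constant $\kappa>0$ and cubic graphs $\Gamma$, with an arbitrarily large number $\nu$ of vertices, in which the edge boundary satisfies $|\partial S|\ge\kappa|S|$ whenever $|S|\le\nu/2$. Give the vertices $i$ of $\Gamma$ signs $\chi_i\in\{\pm1\}$ with product $-1$, and give each edge $e$ a variable $\xi_e\in\{\pm1\}$. Write $\xi_F=\prod_{e\in F}\xi_e$ and $\chi_S=\prod_{i\in S}\chi_i$. The equations
\begin{equation}\label{eq:parity}
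 \xi_{\partial i}=\chi_i\qquad(i\in V(\Gamma))
\end{equation}
have no common solution, because their product reads $1=-1$. The following lemma and its argument are due to Grigoriev~\cite{grig}. We include the proof for completeness.

\begin{lemma}\label{lem:grig}
Let $\nu$ be large and $d_0=\kappa\nu/8$. There is a linear functional $\pE$ on functions of $\xi$, with $\pE[1]=1$, such that
\begin{enumerate}
\item[(a)] $\pE[\xi_{\partial i}\,q]=\chi_i\pE[q]$ for every vertex $i$ and every $q$ of degree at most $d_0$;
\item[(b)] $\pE[q^2]\ge0$ for every $q$ of degree at most $d_0/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call an edge set $F$ \emph{good} if $F=\partial S$ with $|S|<\nu/2$. This $S$ is unique because $\Gamma$ is connected, and $|S|\le|F|/\kappa$. Put $\pE[\xi_F]=\chi_S$ if $F$ is good, and $\pE[\xi_F]=0$ otherwise.

Let $|F|\le d_0$, and suppose one of $F$ and $F\triangle\partial i$ is good, with set $S$. The other equals $\partial(S\triangle\{i\})$, and is good because $|S|+1\le(d_0+3)/\kappa+1<\nu/2$. This proves (a).

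On edge sets of size at most $d_0/2$, write $F\sim F'$ if $F\triangle F'$ is good. The corresponding vertex set has size at most $\nu/8$, so the symmetric difference of two such sets has size below $\nu/2$. Hence $\sim$ is an equivalence relation. Pick $F_0$ in each class, and write $F\triangle F_0=\partial S_F$ with $|S_F|\le\nu/8$. Then $\pE[\xi_F\xi_{F'}]$ is $\chi_{S_F}\chi_{S_{F'}}$ within a class and $0$ across classes. For $q=\sum_Fq_F\xi_F$, it follows that $\pE[q^2]$ is the sum over the classes of $(\sum_Fq_F\chi_{S_F})^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sos}]
We encode~\eqref{eq:parity} as an exactly-one system $\Phi$, using a gadget in the style of~\cite{cfi}. Each edge $e$ has variables $z_{e,1}$ and $z_{e,-1}$. Each vertex $i$ has a variable $z_{i,\sigma}$ for each of the four assignments $\sigma$ to its edges that satisfy its equation. The clauses are
\[
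 \{z_{e,1},z_{e,-1}\}\qquad\text{and}\qquad\{z_{e,-b}\}\cup\{z_{i,\sigma}:\sigma_e=b\},
\]
for all edges $e$, endpoints $i$ of $e$, and signs $b$. They have size two or three, and every variable lies in three of them.

A solution of $\Phi$ would define $\xi$ by $z_{e,\xi_e}=1$. At each vertex $i$, the clauses with $b=\xi_e$ force $z_{i,\sigma}=1$ for some $\sigma$. The clauses with $b=-\xi_e$ force this $\sigma$ to agree with $\xi$. So $\xi$ would solve~\eqref{eq:parity}, and therefore $\Phi$ is unsolvable.

Let $G$ be the network $H$ built from $\Phi$, with $\ell=m$ if $\alpha=\beta$. By Lemmas~\ref{lem:split} and~\ref{lem:unan}(a), it has only the two consensus NEs. It has bounded degree and $O(\nu)$ nodes if $\alpha>\beta$, and $O(\nu^3)$ nodes if $\alpha=\beta$. It remains to show that a proof~\eqref{eq:sos} of degree $d\le d_0/3$ has $\tau\le2\mu|E|$.

Associate a profile of $G$ with each $\xi$. Let $z_{e,b}$ indicate that $\xi_e=b$, and let $z_{i,\sigma}$ indicate that $\xi$ agrees with $\sigma$. Fix the other variables as in Lemma~\ref{lem:encode}(c), and give each cell a fixed assignment of excess zero. Every strategy is then a polynomial in $\xi$ of degree at most $3$. So~\eqref{eq:sos} becomes an identity in $\xi$ whose terms have degree at most $d_0$.

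In these profiles, the pressure on a node of $C_j$ is $x(T_j)$, and all other pressures vanish identically. The clauses of size two always hold, and the clauses at $i$ hold whenever $\xi_{\partial i}=\chi_i$. By Lemma~\ref{lem:encode}(c), every node $v$ therefore has a vertex $i$ such that $f_v=0$ whenever $\xi_{\partial i}=\chi_i$. Any multiple $q$ of $f_v$ then satisfies $q=-\chi_i\xi_{\partial i}\,q$. If $\deg q\le d_0$, Lemma~\ref{lem:grig}(a) gives $\pE[q]=-\pE[q]$, so $\pE[q]=0$.

Apply $\pE$ to~\eqref{eq:sos}. Each $g_v$ is a multiple of $f_v$ of degree at most $6\le d_0$, so by~\eqref{eq:sw} the left side becomes $2\mu|E|-\tau$. On the right, the terms with $S_j\ne\emptyset$ become zero, and the others become nonnegative by Lemma~\ref{lem:grig}(b). Hence $\tau\le2\mu|E|$. \qed
\end{proof}

\section{Conclusion}
The bound of Chen and Wu was known to be the best constant bound on the PoA of innovation diffusion. We showed that, for all fixed payoffs $\alpha\ge\beta>\gamma\ge0$ and assuming $\mathrm P\ne\mathrm{NP}$, it also has the best constant approximation factor among all polynomial-time estimates that may inspect the network. For rational thresholds, even the two exact ends of the interval $[\alpha/\beta,\,p]$ are NP-hard to tell apart.

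Two questions are not settled here. For $\alpha=\beta$, our networks with only consensus equilibria have growing degree, and at bounded degree we prove only the gap between $1+\varepsilon$ and $p$. Our networks also contain large complete bipartite subgraphs, so the proofs say nothing about how well the PoA can be estimated on planar networks or on networks of large girth.

\end{document}
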